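# Two Snapshots per Unit Determine Individual Dynamics under Hidden Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning individual trajectories from sparse snapshots usually assume that the measured state and context reveal everything that drives a unit. We remove this assumption. Each unit follows an unknown differential equation with hidden states and parameters of any finite dimension. It is measured twice, at nearby times that vary between units, possibly through a single coordinate. We prove that for a generic smooth vector field and every population, these data determine the full law of individual trajectories. Uniqueness holds among all stochastic processes. The same is true for almost every saturating tanh neural ODE with a compactly supported population, and there an estimator that knows nothing about the dynamics converges at a logarithmic rate. Slow rates are unavoidable. For every smooth $k$-dimensional family of trajectories, a polynomial rate from $m$ snapshots of $p$ coordinates requires $m(p+1)\ge k$, and this threshold is attained.

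## 1 Introduction

Ageing cohorts and clinical registries contain many units, each measured only a few times. Lagemann, Lagemann, Brunton and Mukherjee [1] ask whether individual trajectories can be learned from at most three snapshots per unit. The guarantees for their method, CADENCE, assume that an observed context reveals each unit's dynamical regime (COA), that the vector field is parametric (PR), and that distinct parameters produce distinct marginals (FOA). They single out the failure of COA as their main limitation.

When COA fails, two units with the same measurement and context can have different futures. A good forecast must then use the unit's history, which requires joint laws at many times. Embedding theory suggests that the number of visits per unit should grow with the hidden dimension. We show that two visits suffice for identification.

**The core insight.** Two-visit data give the inner product of any function of the measurement $X_s$ with any function of $X_t$. They therefore give the mean square of any sum $\sum_j f_j(X_{t_j})$, however many terms it has. If such a sum vanishes along the true trajectories, it vanishes along those of every competing explanation. Deterministic dynamics supply enough of these relations, exact or approximate, to exclude every competitor. Our contributions are:

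1. **Identifiability without context.** Two snapshots generically determine the trajectory law, for all populations at once and without COA, PR or FOA (Theorem 1).
2. **An explicit class with a rate.** For almost every saturating neural ODE, identification is logarithmically stable against arbitrary competitors (Theorem 2). This yields a model-free estimator and individual forecasts (Corollary 1).
3. **A sharp threshold.** Polynomial rates require $m(p+1)\ge k$ (Theorem 3). In this count, a variable visit time is worth one additional measured coordinate.

| Framework | Snapshots per unit | Hidden continuous heterogeneity | Competing models |
|---|---|---|---|
| CADENCE [1] | 1 | No | Parametric |
| Marginal-based identification [2–4] | 1 | No | Markov in the observed state |
| Snippet SDEs [7] | 2 | No | Gaussian diffusions |
| Delay embeddings [8, 9] | $2n+1$ in dimension $n$ | Yes | Smooth systems |
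| **This paper** | **2** | **Yes** | **All processes** |

*Table 1: Settings of the closest identifiability results.*

## 2 Problem Formulation

**Latent dynamical model.** Each unit has a state $z_t\in\mathbb R^q$ and a constant parameter $w\in\mathbb R^d$, with
$$\dot z_t=h(z_t,t,w),\qquad (z_0,w)\sim\pi,\qquad X_t=(z_t^1,\dots,z_t^p),\qquad 1\le p\le q. \tag{1}$$
Only $X_t$ is measured. The field $h$, the population $\pi$ and the dimensions $q,d$ are unknown. The target is the law $P$ of the path $(X_t)_{0\le t\le T}$, which determines every forecast from every history.

**Two-snapshot data.** Fix a maximal follow-up time $\Delta>0$. The data reveal the *pair laws* $P_{s,t}$ of $(X_s,X_t)$ for $|s-t|\le\Delta$. We call $P$ *pair-determined* if every stochastic process on $[0,T]$ with these pair laws has the same finite-dimensional distributions as $X$.

Let $\mathcal P_L$ be the compact set of laws of paths that are bounded by $L$ and $L$-Lipschitz. We write $W_1$ for the Wasserstein distance, using the supremum norm on paths, and set
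$$\epsilon_2(P,Q)=\sup_{|s-t|\le\Delta}W_1(P_{s,t},Q_{s,t}).$$

**Proposition 1 (Limits of identification).**

(i) *Let $p=1$ and $P\in\mathcal P_L$. If the paths of two independent units strictly change order with positive probability, another law in $\mathcal P_L$ has the same one-time marginals.*

(ii) *For every $m$, some system (1) has two populations with different trajectory laws and the same laws at every $m$-tuple of times.*

*Proof.* (i) Let $Y_t$ be the $U$-quantile of $X_t$, for a single uniform variable $U$. Since $|X_t-X_s|\le L|t-s|$, every quantile is $L$-Lipschitz in time. The process $Y$ has the right marginals, and its paths never change order. (ii) Apply Theorem 3(i) below to $\dot z=\sum_{j=1}^{2m}w_jt^{j-1}$, with $p=1$ and $k=2m+1$. ∎

So one snapshot is too few, and no fixed number works for every system.

## 3 Structural Assumptions and Heterogeneity Model

We use two alternative assumptions. Each restricts only the true system.

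**Assumption 1 (Smooth Dynamics).** *The field $h$ belongs to $\mathcal H$, the Fréchet space of smooth fields that are bounded together with all their derivatives. We may take $\mathcal H$ to consist of either all such $h(z,t,w)$ or all such autonomous $h(z,w)$.*

A property is *generic* if it holds on a countable intersection of open dense subsets of $\mathcal H$. The next assumption can be checked for a given system. Write $e^{-\lambda t}u=(e^{-\lambda_jt}u_j)_{j\le\ell}$.

**Assumption 2 (Non-resonant Relaxation, NRA).** *For $t\ge0$,*
$$X_t=A+\beta t+H(e^{-\lambda t}u),$$
*where $(A,u)\in\mathbb R^p\times\mathbb R^\ell$ has an arbitrary compactly supported law, and $\beta,H,\lambda$ are deterministic and satisfy:*

- *$H$ is real-analytic on an open set containing $0$ and all points $e^{-\lambda t}u$ with $t\ge0$ and $u$ in the support;*
- *$H(0)=0$, and the first component has $\partial_jH^1(0)\ne0$ for every $j$;*
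- *all $\lambda_j>0$, and $|\alpha\cdot\lambda|\ge c|\alpha|^{-C}$ for all $\alpha\in\mathbb Z^\ell\setminus\{0\}$ and some $c,C>0$.*

The main example is a neural ODE that takes the hidden parameter as an input:
$$h(z,t,w)=G(\tanh y_1,\dots,\tanh y_\ell),\qquad y_j=b_j\cdot z+\omega_jt+b_j'\cdot w+b_j''. \tag{2}$$
Here $G$ is a fully connected tanh network of any depth with an affine output layer. We say that (2) *saturates* on a set of pairs $(z_0,w)$ if there is $\sigma\in\{\pm1\}^\ell$ such that $\sigma_jy_j\to+\infty$ for all $j$ along every trajectory from that set. This holds on every set when $|\omega_j|>\sup_{[-1,1]^\ell}|b_j\cdot G|$ for all $j$, for example when all $\omega_j\neq0$ and the output layer is small.

**Proposition 2 (Neural ODEs satisfy NRA).** *Fix an architecture (2). Outside a Lebesgue-null set of weights, NRA holds for every population supported in a compact set on which the network saturates. The same is true for autonomous networks ($\omega=0$).*

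Saturation concerns times after the study has ended. Any network with one hidden layer can be made saturating by adding one neuron and changing $h$ arbitrarily little for $t\le T$, locally uniformly in $(z,w)$ (Appendix A.4).

## 4 Training Objective

Suppose $P\in\mathcal P_L$. Each of $N$ independent units is visited at times $(s_i,t_i)$. These are drawn independently of the unit, from a known density that is bounded below on the band $\{|s-t|\le\Delta\}\subset[0,T]^2$. Measurements may carry independent Gaussian errors of standard deviation $N^{-a}$, for any fixed $a>0$.

Let $\hat\mu_N$ be the empirical law of the records $(s_i,t_i,X^i_{s_i},X^i_{t_i})$. Let $\mu_Q$ be the law of a noiseless record under a path law $Q$. We estimate $P$ by
$$\hat P_N\in\operatorname*{arg\,min}_{Q\in\mathcal P_L}W_1(\mu_Q,\hat\mu_N). \tag{3}$$
This objective involves no vector field, latent dimension or context.

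## 5 Theoretical Analysis

Complete proofs are in Appendix A.

**Theorem 1 (Generic identifiability).** *Fix $p,q,d$. For generic $h\in\mathcal H$, the law $P$ is pair-determined for every Borel probability measure $\pi$ and all $T,\Delta>0$.*

*Key mechanism.* A small change of $h$ marks, by a faint oscillation, the units that pass through prescribed regions at prescribed times. Covariances force a competitor to carry the same mark at all those times. The second harmonic of the squared signal stops it from concentrating the mark on too few units.

*Implication.* Because $\pi$ is arbitrary, the theorem also applies conditionally on any context, informative or not. It also applies when $X_t$ is seen through an unknown continuous injective decoder, since any competitor can be pulled back through that decoder.

**Theorem 2 (Stable identifiability).** *Under NRA, $P$ is pair-determined for all $T,\Delta>0$. Moreover, for each $L$ there are $c,C>0$ such that*
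$$W_1(P,Q)\le C\big[\log\big(2+1/\epsilon_2(P,Q)\big)\big]^{-c}\qquad\text{for every }Q\in\mathcal P_L .$$

*Key mechanism.* Equal pair laws define an isometry $f(X_t)\mapsto f(Y_t)$ between $L^2$ spaces. Non-resonance separates the relaxation modes. An induction over the modes shows that the isometry preserves products, and hence joint laws.

**Corollary 1 (Estimation and forecasting).** *If $P\in\mathcal P_L$ is pair-determined, then $\mathbb E\,W_1(\hat P_N,P)\to0$. Under NRA it is $O((\log N)^{-c})$. Among $\kappa$-Lipschitz forecasts of $X_T$ from a history $X_{[0,s]}$, one that minimizes mean absolute error under $\hat P_N$ has excess error at most $2(\kappa+1)W_1(\hat P_N,P)$ under $P$.*

Thus training on two visits per unit asymptotically matches training on complete trajectories, even for forecasts that use a long history.

To measure the cost of sparsity, suppose the dynamics are known. Let $X_t=F(t,u)$, where $F:[0,T]\times[-1,1]^k\to\mathbb R^p$ is smooth and
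$$\|F(\cdot,u)-F(\cdot,u')\|_\infty\ge c|u-u'|.$$
So $k$ is the dimension of the family of trajectories. For a fixed integer $r\ge1$, let $\Pi_r$ be the set of densities $\pi$ on the cube with $\|\pi-2^{-k}\|_{C^r}\le2^{-k-1}$. Each unit is measured at $m$ times chosen independently of the units, with Gaussian errors of standard deviation $N^{-a}$. Define
$$\mathcal R_N=\inf_{\hat P}\sup_{\pi\in\Pi_r}\mathbb E\,W_1(\hat P,P).$$

**Theorem 3 (Threshold for polynomial rates).**

(i) *Let $m(p+1)<k$. For every $F$ and every design, $N^\gamma\mathcal R_N\to\infty$ for all $\gamma>0$. If $F$ is analytic, then $\mathcal R_N\ge c(\log N)^{-C}$. If $F$ is polynomial, two distinct members of $\Pi_r$ have identical $m$-snapshot laws.*

(ii) *Let $m(p+1)\ge k$. There are an $F$ and a design for which $\mathcal R_N=O(N^{-\gamma})$ for some $\gamma>0$.*

*Implication.* Consider $X_t=\sum_{j\le k}u_je^{-\lambda_jt}$ with $k\ge5$ and almost any positive rates. The estimator (3) converges at a power of $\log N$. No estimator can do better than a power of $\log N$, even if it is given the dynamics.

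## 6 Related Work

**Identification from marginals.** Botvinick-Greenhouse and Yang [2] recover maps and vector fields from finitely many generic densities. Nguyen and Malysheva [3] give a rank condition for autonomous drifts. Yu and Li [4] identify drift and diffusion for a comeager set of initial densities. All three observe the full Markov state. In (1) the observed process need not be Markov, and Proposition 1 shows that its marginals do not suffice.

**Sparse functional data.** Two visits give the mean and covariance [5]. Short follow-up suffices for the covariance under analyticity and rank conditions [6]. Zhou and Müller [7] recover sample-path distributions from two nearby visits within a Gaussian diffusion model. We identify the entire non-Gaussian, non-Markov law from the same kind of data.

**Embeddings and observability.** Takens [8] and Aeyels [9] reconstruct an $n$-dimensional state from $2n+1$ measurements of one unit, and Lemma 2 below is a standard argument of their kind. Botvinick-Greenhouse, Martin and Yang [10] identify systems from invariant measures in such delay coordinates. Ensemble observability [11] recovers an initial law from output marginals when the dynamics are known, through Cramér–Wold theorems such as [12]. In Theorems 1 and 2 the dynamics are unknown, and a competitor need not be a dynamical system.

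**Grouped samples and proof tools.** The closest analogue of our uniqueness statement is due to Vandermeulen and Scott [13]. They determine finite mixtures from small groups of samples under linear independence conditions, also by Hilbert-space arguments. Our populations are arbitrary mixtures. We borrow Poincaré linearization [14] and Malgrange's division inequality. The dimension count in Theorem 3 follows the method used to construct annihilators of D-finite functions [15].

## 7 Discussion and Limitations

Hidden heterogeneity leads to two different snapshot counts. Identification generically needs two visits in every dimension, while a polynomial rate needs at least $k/(p+1)$. An informative context remains valuable because conditioning on it can lower $k$.

**Limitations.** Genericity in Theorem 1 is topological and does not certify a particular field. Proposition 2 gives an almost-everywhere statement, but it requires saturation and does not cover multiplicative conditioning on $w$. The exponents in our upper and lower logarithmic bounds are not matched. Theorem 3(ii) shows that the threshold is attained by some families, not by all. Measurement noise vanishes with $N$ in our statistical results, and we make no claim that (3) can be computed efficiently.

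**Future directions.** It remains open whether almost every tanh neural ODE is pair-determined without saturation.

## Appendix A: Proofs of Theoretical Results

### A.1 Two preliminary lemmas

Write the system as $\dot y=v(y)$ on $\mathbb R^n$. In the autonomous case $y=(z,w)$ and $v=(h,0)$. Otherwise $y=(z,t,w)$ and $v=(h,1,0)$. Let $\Phi_t$ be the flow and $g$ the projection onto the first $p$ coordinates. We call $x_t(y)=g(\Phi_ty)$ a *signal*, and allow any law for the initial point $y$.

On bounded time intervals, all derivatives of positive order of $(t,y)\mapsto\Phi_ty$ are bounded. By Grönwall's inequality, signals there depend continuously on $h$, uniformly in $y$. If signals are $L$-Lipschitz, a process with the same pair laws satisfies $|Y_t-Y_s|\le L|t-s|$ almost surely for each $s,t$. We always use its $L$-Lipschitz modification.

**Lemma 1 (Change of readout).** *For small $\eta\in C_b^\infty(\mathbb R^n)$ there is $h^\eta\in\mathcal H$ whose signals are exactly*
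$$x^\eta_t(y)=(g+\eta e_1)(\Phi_ty),\qquad y\in\mathbb R^n.$$
*Moreover, $h^\eta\to h$ as $\eta\to0$.*

*Proof.* When $\|\nabla\eta\|_\infty<1$, the map $\Xi=\mathrm{id}+\eta e_1$ is a diffeomorphism. It changes only $z^1$, so the conjugate field $(D\Xi\,v)\circ\Xi^{-1}$ has the same form as $v$. This field tends to $v$ in every $C^r$ norm, because each derivative of $v$ is uniformly continuous. Its signal from $\Xi(y)$ is $g(\Xi(\Phi_ty))=x_t^\eta(y)$. ∎

**Lemma 2 (Observability).** *For generic $h$:*

(a) *two signals that agree on an interval agree everywhere;*

(b) *if $v(y)\ne0$, every level set of $t\mapsto x_t(y)$ is countable.*

*Proof.* Let $v^j$ denote the $j$-th derivative along $v$. We show that, generically,
$$y\ne y',\ v(y)\ne0\quad\Longrightarrow\quad v^jg^1(y)\ne v^jg^1(y')\ \text{ for some }0\le j\le2n. \tag{4}$$
Fix an integer $l$ and restrict (4) to $|y|,|y'|\le l$, $|y-y'|\ge1/l$ and $|v(y)|\ge1/l$. By compactness, the restricted condition is open in $h$.

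For density, let $f$ range over polynomials of degree at most $4n+1$. Their $2n$-jets at two distinct points can be prescribed freely. Hence
$$(y,y',f)\mapsto\big(v^j(g^1+f)(y)-v^j(g^1+f)(y')\big)_{j=0}^{2n}$$
is a submersion on $\{y\ne y',\,v(y)\ne0\}$. Its zero set has codimension $2n+1$, so its projection to the space of $f$ is null. Choose a small $f$ outside this projection, cut it off outside the ball of radius $l+1$, and apply Lemma 1. This proves density. Intersecting over $l$ gives (4).

For (a), take an interior time of the interval. By (4), the two states at that time are either equal or both equilibria. In either case the signals coincide.

For (b), all derivatives of $x^1_t(y)$ vanish at any accumulation point of a level set. By (4), the state is the same at all such points. A non-equilibrium orbit visits a given state only at isolated times. The level set therefore has countably many accumulation points, and so is countable. ∎

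### A.2 Marking one event

**Lemma 3.** *Fix $J\ge2$, times $t_1<\dots<t_J$ and $\epsilon>0$. Fix compact sets $C_j\subset O_j\subset\mathbb R^p$, with the $O_j$ open and pairwise disjoint. For all $h$ in an open dense set, the following holds. For every initial law, and every process $Y$ that has the same two-time laws as $X$ on $I=[t_1-\epsilon,t_J+\epsilon]$,*
$$\Pr(Y_{t_j}\in O_j\ \forall j)\ge\Pr(X_{t_j}\in C_j\ \forall j)-\epsilon .$$

*Proof.* Fix $h$ and an open neighbourhood $\mathcal N$ of it on which all signals are $L$-Lipschitz. It suffices to find a nonempty open subset of $\mathcal N$ on which the conclusion holds.

**Step 1 (The mark).** Choose $a_j,b_j\in C_c^\infty(O_j;[0,1])$ with $a_j=1$ near $C_j$ and $b_j=1$ near $\operatorname{supp}a_j$. Define two functions in $C_b^\infty(\mathbb R^n)$:
$$\psi(y)=\prod_ja_j(x_{t_j}(y)),\qquad \vartheta(y)=-\int_{t_1}^{t_2}b_1(x_t(y))\,dt .$$
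We have
$$\frac d{d\tau}\vartheta(\Phi_\tau y)=b_1(x_{t_1+\tau}(y))-b_1(x_{t_2+\tau}(y)),$$
which equals $1$ on the support of $\tau\mapsto\psi(\Phi_\tau y)$. So when we differentiate
$$\zeta_y(\tau)=\psi(\Phi_\tau y)\,e^{i\omega(\vartheta(\Phi_\tau y)-\tau)},$$
only the first factor contributes. Every derivative of $\zeta_y$ is thus bounded uniformly in $y$ and $\omega$. Also $|\zeta_y(0)|=\psi(y)$.

Set
$$\eta=\delta\sum_j(\psi\cos\omega\vartheta)\circ\Phi_{-t_j},\qquad\delta=\omega^{-r-1}.$$
Then $\|\eta\|_{C^r}=O(1/\omega)$. By Lemma 1 we can fix $r$ so that $h^\eta\in\mathcal N$ for all large $\omega$.

Put $\phi_j(x)=b_j(x)x^1$. The $j$-th summand of $\eta$ vanishes unless $g(y)\in\operatorname{supp}a_j$. Near that set, $\phi_j(x)=x^1$ and every other $\phi_i$ vanishes. For large $\omega$ we therefore have the exact identity
$$\phi_j(x^\eta_{t_j+\tau}(y))=\phi_j(x_{t_j+\tau}(y))+\delta\operatorname{Re}\big(e^{i\omega\tau}\zeta_y(\tau)\big). \tag{5}$$

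Let $\mathcal N_\omega\subset\mathcal N$ be an open neighbourhood of $h^\eta$ so small that, for each field in it, the signal from $\Xi(y)$ is within $e^{-\omega}$ of $x^\eta(y)$ on $I$. Let $X$ come from any such field and any initial law, and let $y$ be the corresponding random point. All estimates below, as $\omega\to\infty$, are uniform in these choices.

**Step 2 (Reading the mark).** Choose $\rho<\epsilon$ with $L\rho<\operatorname{dist}(\operatorname{supp}b_j,O_j^c)$ for all $j$. Choose a real $\chi\in C_c^\infty(-\rho,\rho)$ with $\chi(0)=1$. For a continuous path $\gamma$ on $I$, set
$$f_j(\tau)=\chi(\tau)\,\phi_j(\gamma_{t_j+\tau}).$$
Let $\Pi_0,\Pi_\pm,\Pi_2$ be the Fourier projections onto the frequency bands $[-0.1\omega,0.1\omega]$, $\pm[0.9\omega,1.1\omega]$ and $[1.8\omega,2.2\omega]$. Put $f^\flat=(\Pi_-+\Pi_0+\Pi_+)f_1$, and define
$$S_j(\gamma)=\frac2\delta\,\Pi_+f_j(0),\qquad U(\gamma)=\frac4{\delta^2}\,\Pi_2(f_1^2)(0),\qquad R(\gamma)=\|f_1-f^\flat\|_{L^2}.$$
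Adding frequency bands shows that $\Pi_2((f^\flat)^2)=(\Pi_+f_1)^2$. Moreover, $\|f_1^2-(f^\flat)^2\|_{L^1}\le2\|f_1\|_{L^2}R\le CR$, and $|\Pi_2f(0)|\le\omega\|f\|_{L^1}$ for any $f$. Hence, for every path,
$$|U-S_1^2|\le C\omega\delta^{-2}R. \tag{6}$$

**Step 3 (The true process).** The Fourier transforms of $\chi(\tau)\phi_j(x_{t_j+\tau}(y))$ and of $\chi\zeta_y$ decay faster than any power, uniformly in $y$ and $\omega$. So (5) gives
$$S_j(X)=\zeta_y(0)+o(1),\qquad R(X)=O(\omega^{-M})\ \text{ for every }M.$$
By (6), $|U(X)|=\psi(y)^2+o(1)$. Put $\mu=\mathbb E\,\psi(y)^2$. Since $0\le\psi\le1$,
$$\mathbb E|S_1|^2=\mu+o(1),\quad \mathbb E|S_j-S_1|^2=o(1),\quad \mathbb E|U|^2\le\mu+o(1),\quad \mathbb ER^2=O(\omega^{-M}). \tag{7}$$
Since $a_j=1$ near $C_j$, we also have $\mu\ge\Pr(X_{t_j}\in C_j\ \forall j)$ for large $\omega$. We may assume $\mu\ge\epsilon$, as otherwise there is nothing to prove.

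**Step 4 (The competitor).** Each random variable in (7) is a sum of time integrals of bounded functions of at most two path values. Hence (7) also holds for $Y$. By (6), $\mathbb E|S_1(Y)|^4\le\mu+o(1)$.

Let $\mathcal E=\{S_j(Y)\ne0\ \forall j\}$. Outside $\mathcal E$ we have $|S_1|\le\sum_j|S_j-S_1|$. By Cauchy–Schwarz,
$$\mu-o(1)\le\mathbb E\big[|S_1(Y)|^2\mathbf 1_{\mathcal E}\big]\le\Pr(\mathcal E)^{1/2}(\mu+o(1))^{1/2}.$$
Thus $\Pr(\mathcal E)\ge\mu-\epsilon$ for large $\omega$. On $\mathcal E$, for each $j$ there is $|\tau|<\rho$ with $Y_{t_j+\tau}\in\operatorname{supp}b_j$. The choice of $\rho$ then gives $Y_{t_j}\in O_j$. So the conclusion holds on $\mathcal N_\omega$. ∎

### A.3 Proof of Theorem 1 (Generic identifiability)

Intersect the generic set of Lemma 2 with the sets of Lemma 3, over all rational times, rational boxes and rational $\epsilon$. Fix $h$ in this intersection, any $\pi$, and a competitor $Y$. Let $I\subset[0,T]$ be an interval of length at most $\Delta$.

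**Step 1 (Domination).** Take $t_1<\dots<t_J$ in the interior of $I$, and pairwise disjoint closed boxes $C_j$. Apply Lemma 3 with slightly larger rational boxes and sufficiently close rational times. Both processes are Lipschitz, so shrinking the boxes and $\epsilon$ gives
$$\Pr(Y_{t_j}\in C_j\ \forall j)\ge\Pr(X_{t_j}\in C_j\ \forall j).$$
Let $\mathcal U\subset(\mathbb R^p)^J$ be the open set of tuples with distinct entries. Every open subset of $\mathcal U$ is a countable disjoint union of half-open boxes, and each of these is an increasing union of closed boxes. By outer regularity, the law of $(Y_{t_j})_j$ dominates that of $(X_{t_j})_j$ on all Borel subsets of $\mathcal U$.

**Step 2 (One window).** Split the law of $(X_{t_j})_j$ as $\nu_1+\nu_0$, according to whether $v(y)\ne0$ or $v(y)=0$. By Lemma 2(b) and Fubini's theorem, $\nu_1$ is concentrated on $\mathcal U$ for almost every time tuple. For such a tuple, the law of $(Y_{t_j})_j$ is $\nu_1+\nu_0'$ with $\nu_0'\ge0$.

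The measures $\nu_0'$ and $\nu_0$ have the same pair marginals, and $\nu_0$ is concentrated on constant tuples. Hence $\nu_0'=\nu_0$. By continuity of paths, $X$ and $Y$ have the same law on $I$.

**Step 3 (Gluing).** Cover $[0,T]$ by finitely many such windows, with consecutive windows overlapping in an interval. The set $\mathcal X$ of signals on $[0,T]$ is $\sigma$-compact. Almost surely, $Y$ agrees with a signal on each window, so $Y\in\mathcal X$ by Lemma 2(a). Restriction to the first window is continuous and injective on $\mathcal X$, and so has a Borel inverse. Applying this inverse shows that $X$ and $Y$ have the same law on $[0,T]$. ∎

### A.4 Proof of Proposition 2 (Neural ODEs)

For each sign vector $\sigma$, the numbers $G^1(\sigma)$ and $\partial_jG^1(\sigma)$ are analytic functions of the weights of $G$, and none is identically zero. They are therefore nonzero almost everywhere. Given such a $G$, the vector with entries
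$$\lambda_j=2\sigma_j\big(\omega_j+b_j\cdot G(\sigma)\big)$$
is a surjective affine function of $(b_j)_j$. Almost every vector satisfies the Diophantine bound in NRA. Discard the resulting null sets for all $2^\ell$ choices of $\sigma$.

Suppose the network saturates with signs $\sigma$. Put $\theta_j=e^{-2\sigma_jy_j}$, so that $\tanh y_j=\sigma_j(1-\theta_j)/(1+\theta_j)$. Then $h=\tilde G(\theta)$ with $\tilde G$ analytic on $(-1,\infty)^\ell$, and
$$\dot\theta_j=-2\sigma_j\big(\omega_j+b_j\cdot\tilde G(\theta)\big)\theta_j .$$
This system is autonomous, and $w$ enters only through its initial condition. Saturation means $\theta\to0$. Since $2\sigma_j\dot y_j\to\lambda_j\ne0$, every $\lambda_j$ is positive.

Poincaré's theorem [14] states that an analytic field at a sink is locally analytically conjugate to its linear part, provided no eigenvalue is a sum of two or more eigenvalues, with repetitions allowed. The Diophantine bound excludes such relations. Extending the conjugacy along the flow gives an analytic diffeomorphism $\Psi$ from the basin of $0$ onto an open set, with $D\Psi(0)=\mathrm{Id}$ and $\Psi(\theta(t))=e^{-\lambda t}u$, where $u=\Psi(\theta(0))$.

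Keeping the first $p$ components of $\tilde G$, set $\beta=\tilde G(0)$ and
$$H(\zeta)=-\int_0^\infty\big[\tilde G(\Psi^{-1}(e^{-\lambda s}\zeta))-\tilde G(0)\big]\,ds .$$
The integrand decays exponentially, uniformly on a complex neighbourhood of each point, so $H$ is analytic. We have $\frac d{dt}H(e^{-\lambda t}u)=\dot X_t-\beta$. This gives the representation in NRA with $A=X_0-H(u)$, and $(A,u)$ is continuous in $(z_0,w)$. Finally, $\partial_jH^1(0)=2\sigma_j\partial_jG^1(\sigma)/\lambda_j\ne0$. ∎

*Remark (Adding one neuron).* Let $G$ be affine, and perturb so that all $b_j\ne0$. Choose $\bar v$ with $|\omega_j+b_j\cdot\bar v|>\sup_{[-1,1]^\ell}|b_j\cdot G|$ for all $j$. Add $\frac12\bar v\,[1+\tanh\omega_0(t-T-1)]$ to $h$. For large $\omega_0$ this term is arbitrarily small on $[0,T]$. The new network saturates on every set, as do all networks with nearby weights.

### A.5 Proof of Theorem 2 (Stable identifiability)

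A competitor with the same pair laws lies in some $\mathcal P_L$, so it suffices to prove the inequality. Let $Y\sim Q$, and let $\varepsilon\ge\epsilon_2(P,Q)$ be positive and small. Subtract $\beta t$ from both processes. Steps 1–4 work on a fixed window $I$ of length at most $\Delta$.

**Setup.** Put $\Lambda=\log(1/\varepsilon)$. Let $D\asymp\Lambda^{c_0}$ be an even integer, and let $R=C_1D$ for a large constant $C_1$. Call a quantity *moderate* if it is at most $\exp(D^C)$, and *negligible* if it is at most $\exp(-\Lambda^c)$. The exponents $c,C$ will not depend on $c_0$. So for small $c_0$, a moderate quantity times a negligible one is negligible. We use this finitely many times and then fix $c_0$. Write $\|f\|_{(r)}$ for the supremum of $|f|$ on the polydisc of radius $r$ in $\mathbb C^p$.

Expand near $0$:
$$H(\theta)=\sum_{\alpha\ne0}c_\alpha\theta^\alpha,\qquad e^{\xi\cdot H(\theta)}=\sum_\alpha p_\alpha(\xi)\theta^\alpha .$$
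Then $|c_\alpha|\le C^{|\alpha|}$, $|p_\alpha(\xi)|\le C^{|\alpha|}e^{C|\xi|}$ and $p_0=1$. For $\alpha\ne0$, the function $p_\alpha$ is a polynomial of degree $|\alpha|$ with
$$p_\alpha(0)=0,\qquad\nabla p_\alpha=\sum_{0\ne\gamma\le\alpha}c_\gamma\,p_{\alpha-\gamma}. \tag{8}$$
Its coefficient of $\xi_1^{|\alpha|}$ is $a_\alpha=\prod_j(\partial_jH^1(0))^{\alpha_j}/\alpha!$, so $|a_\alpha|\ge c^{|\alpha|}/|\alpha|!$.

For entire $f$ and $\rho>0$, Malgrange's inequality states that
$$|a_\alpha|\,\rho^{|\alpha|}\,|f(\xi)|\le\max_{|\zeta|=\rho}|(p_\alpha f)(\xi+\zeta e_1)|. \tag{9}$$
To prove it, factor $p_\alpha(\xi+\zeta e_1)=a_\alpha\prod_i(\zeta-\zeta_i)$. Replace each factor by $\rho-\bar\zeta_i\zeta/\rho$, which has the same modulus on the circle, and apply the maximum principle.

**Step 1 (An approximate isometry).** We construct a real linear contraction $V$, from $L^2$ of the law of $(A,u)$ to $L^2(Q)$, such that
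$$\|Ve^{\xi\cdot X_t}-e^{\xi\cdot Y_t}\|_{L^2}\le\varepsilon^ce^{CR}\qquad(t\in I,\ |\xi_i|\le3R). \tag{10}$$
Take a $b$-net of these pairs $(t,\xi)$. The real and imaginary parts of $e^{\xi\cdot X_t}$ on the net are $n\le(CR/b)^{2p+1}$ vectors. They define an operator $S:\mathbb R^n\to L^2$. Define $S'$ in the same way from $Y$. The Gram entries depend only on pair laws, so
$$\|S^*S-S'^*S'\|\le n\varepsilon e^{CR}.$$
Write the polar decompositions $S=O|S|$ and $S'=O'|S'|$, and put $V=O'O^*$. Then
$$\|VS-S'\|\le\big\||S|-|S'|\big\|\le\|S^*S-S'^*S'\|^{1/2}.$$
Both families are $e^{CR}$-Lipschitz in $(t,\xi)$. Choosing $b=\varepsilon^{1/(2p+3)}$ gives (10).

Define
$$B=VA,\qquad Z_j=Vu_j,\qquad M_\alpha(\xi)=V(e^{\xi\cdot A}u^\alpha).$$
By summing Taylor series, we choose versions of the $M_\alpha$ that are entire in $\xi$ at almost every sample point.

**Step 2 (Separating the modes).** For $|\xi_i|\le2R$, consider the $L^1(Q)$-valued defect
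$$\Gamma(t,\xi)=V(X_te^{\xi\cdot X_t})-V(X_t)\,V(e^{\xi\cdot X_t}).$$
By (10) and Cauchy's estimates in $\xi$, its norm is at most $\varepsilon^ce^{CR}$ for $t\in I$.

By NRA, $t\mapsto X_t$ extends to a bounded holomorphic $L^\infty$-valued function on a connected neighbourhood of $[0,\infty)\cup\{\operatorname{Re}t\ge t_*\}$, for a large $t_*>T$. On this domain $\|\Gamma\|_{L^1}\le e^{CR}$. The two-constants theorem gives a bound $\varepsilon^ce^{CR}$ on a fixed segment of the line $\operatorname{Re}t=t_*$. Applying it again in the half-plane gives, for large real $s$,
$$\|\Gamma(t,\xi)\|_{L^1}\le\varepsilon^{c/s}e^{CR}\qquad(|t-s|\le1). \tag{11}$$

Put $\mu_\alpha=\alpha\cdot\lambda$. In the half-plane, $\Gamma=\sum_\alpha\Gamma_\alpha(\xi)e^{-\mu_\alpha t}$ with $\sum_\alpha\|\Gamma_\alpha(\xi)\|_{L^1}e^{-\mu_\alpha t_*}\le e^{CR}$, where
$$\Gamma_\alpha=\nabla(p_\alpha M_\alpha)-Bp_\alpha M_\alpha-\sum_{0\ne\gamma\le\alpha}c_\gamma M_\gamma(0)\,p_{\alpha-\gamma}M_{\alpha-\gamma}. \tag{12}$$
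Fix $|\alpha|\le D$ and consider the operator
$$\prod_{\gamma\ne\alpha,\ \mu_\gamma<\mu_\alpha+1}\frac{\partial_t+\mu_\gamma}{\mu_\gamma-\mu_\alpha}.$$
It has $O(D^\ell)$ factors, and its denominators have modulus at least $cD^{-C}$. By Cauchy's estimates, its value on a holomorphic function at $s$ is at most a moderate constant $K$ times the supremum of that function on $|t-s|\le1$.

Apply the operator to $\Gamma$ minus the terms with $\mu_\gamma\ge\mu_\alpha+1$. Using (11), we obtain
$$\|\Gamma_\alpha(\xi)\|_{L^1}e^{-\mu_\alpha s}\le Ke^{CR}\big(\varepsilon^{c/s}+e^{-(\mu_\alpha+1)(s-1-t_*)}\big).$$
Taking $s=\Lambda^{1/3}$ shows that $\|\Gamma_\alpha(\xi)\|_{L^1}$ is negligible, uniformly in $|\alpha|\le D$ and $|\xi_i|\le2R$.

**Step 3 ($V$ preserves products).** By the mean value property, $\mathbb E\|\Gamma_\alpha\|_{(R)}$ is negligible and $\mathbb E\|M_\alpha\|_{(R)}$ is moderate. By (10), $\|M_0(0)-1\|_{L^2}$ is negligible. Markov's inequality gives an event $\mathcal G$ of probability at least $1-e^{-D^3}$, and a negligible $\eta$, such that on $\mathcal G$
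$$\|M_\alpha\|_{(R)}\text{ is moderate},\qquad\|\Gamma_\alpha\|_{(R)}\le\eta,\qquad|M_0(0)-1|\le\eta\qquad(|\alpha|\le D).$$
Fix a sample point in $\mathcal G$. For $\alpha=0$, equation (12) reads $\nabla(e^{-\xi\cdot B}M_0)=e^{-\xi\cdot B}\Gamma_0$. If $B\ne0$, integrating from $0$ to the real point $B/|B|$ gives
$$\big|e^{-|B|}M_0(B/|B|)-1\big|\le2\eta.$$
Hence $e^{|B|}$ is moderate, and so is $\|e^{\pm\xi\cdot B}\|_{(R)}$. Each $Z_j=M_{e_j}(0)$ is also moderate.

Define
$$E_\alpha=e^{-\xi\cdot B}M_\alpha-Z^\alpha,\qquad\eta_r=\eta+\max_{|\alpha|\le r}\|E_\alpha\|_{(R-r)}.$$
The equation for $\alpha=0$ shows that $\eta_0$ is negligible. For $|\alpha|=r\ge1$, equations (8) and (12) give
$$\nabla(p_\alpha E_\alpha)=\sum_{0\ne\gamma\le\alpha}c_\gamma p_{\alpha-\gamma}\big[E_\gamma(0)Z^{\alpha-\gamma}+M_\gamma(0)E_{\alpha-\gamma}\big]+e^{-\xi\cdot B}\Gamma_\alpha .$$
The only term on the right that involves $E_\alpha$ is $c_\alpha E_\alpha(0)$. Integrating from $0$, we get
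$$\big\|p_\alpha E_\alpha-(\xi\cdot c_\alpha)E_\alpha(0)\big\|_{(R-r+1)}\le K\eta_{r-1}, \tag{13}$$
with $K$ moderate and independent of $r$.

If $r=1$, then $E_\alpha(0)=0$ by the definition of $Z$. If $2\le r\le D$, take $\rho=R/2$. Since $r!\le D^{r-1}$, a large $C_1$ ensures that $|a_\alpha|\rho^{r-1}\ge|c_\alpha|+1$. Then (9) at $\xi=0$ and (13) give
$$\rho(|c_\alpha|+1)|E_\alpha(0)|\le\rho|c_\alpha||E_\alpha(0)|+K\eta_{r-1}.$$
In both cases $|E_\alpha(0)|\le K\eta_{r-1}$.

Insert this into (13) and apply (9) with $\rho=1$. We obtain $\eta_r\le K'\eta_{r-1}$, with $K'$ moderate and independent of $r$. Since $K'^D$ is moderate, $\eta_D$ is negligible. Differentiating at $\xi=0$, we conclude that on $\mathcal G$
$$V(A^\kappa u^\alpha)-B^\kappa Z^\alpha\ \text{ is negligible for all }|\kappa|,|\alpha|\le D. \tag{14}$$

**Step 4 (From moments to paths).** Since $V$ is a contraction, $\|V^*1-1\|_{L^2}^2\le2-2\,\mathbb E[V1]$, which is negligible. For $f=A^\kappa u^\alpha$ as in (14), it follows that $\mathbb E[Vf]-\mathbb Ef$ is negligible. Also $\mathbb E[|Vf|\mathbf 1_{\mathcal G^c}]\le C^De^{-D^3/2}$. So, conditionally on $\mathcal G$, the moments of $(B,Z)$ of order at most $D$ are within $e^{-D^2}$ of those of $(A,u)$.

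By Taylor's formula with a remainder of even order $D$, the two characteristic functions differ by at most $Ce^{-cD}$ at frequencies below $cD$. Convolve a Lipschitz test function, supported in a fixed cube, with a kernel of width $O(1/D)$ whose spectrum lies in that range. This shows that its two expectations differ by $O(1/D)$.

Using a cutoff equal to $1$ on the support of $(A,u)$, we draw two conclusions. First, the laws of $(B,Z)$ and $(A,u)$ are within $O(1/D)$ in the bounded-Lipschitz distance. Second, for a fixed cube $\mathcal K$ containing that support, the event $\mathcal G'=\mathcal G\cap\{(B,Z)\in\mathcal K\}$ has probability $1-O(1/D)$.

Let $\tilde H$ be smooth, compactly supported, and equal to $H$ at all the points $e^{-\lambda t}u$. Put $\tilde Y_t=B+\tilde H(e^{-\lambda t}Z)$. The path law of $\tilde Y$ is within $O(1/D)$ of that of $X$ in the bounded-Lipschitz distance.

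For each $t\in I$, Jackson's theorem gives a polynomial $J_t$ of degree at most $D$ that is within $C/D$ of $\tilde H(e^{-\lambda t}\,\cdot\,)$ on the cube. Its coefficients are at most $C^D$. By (10) and the contraction property,
$$\|Y_t-B-VJ_t(u)\|_{L^2}\le C/D.$$
Together with (14), this gives $\mathbb E[|Y_t-\tilde Y_t|\mathbf 1_{\mathcal G'}]\le C/D$. On $\mathcal G'$ both paths are $C$-Lipschitz. A time grid of mesh $D^{-1/2}$ therefore gives
$$\mathbb E\big[\sup_I|Y-\tilde Y|\,\mathbf 1_{\mathcal G'}\big]\le CD^{-1/2}.$$
Since $X$ and $Y$ are bounded, $W_1(P|_I,Q|_I)\le CD^{-1/2}$.

**Step 5 (Gluing).** Cover $[0,T]$ by finitely many windows $I_1,I_2,\dots$, with consecutive windows overlapping in an interval. Paths in the support of $P$ are uniformly bounded and holomorphic near $[0,T]$. By the two-constants theorem, any two of them satisfy
$$\sup_{[0,T]}|x-x'|\le C\sup_{I_j\cap I_{j+1}}|x-x'|^c.$$
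Couple $X$ and $Y$ optimally on $I_1$ and put $x^{(1)}=X$. For $j\ge2$, let $x^{(j)}$ be a path in the support of $P$ that is nearest to $Y$ on $I_j$. Step 4 gives $\mathbb E\sup_{I_j}|Y-x^{(j)}|\le CD^{-1/2}$ for all $j$. Comparing consecutive $x^{(j)}$ and using Jensen's inequality, we obtain $\mathbb E\sup_{[0,T]}|X-Y|\le CD^{-c}$. This is a negative power of $\Lambda$. ∎

### A.6 Proof of Corollary 1 (Estimation and forecasting)

By (3), $W_1(\mu_{\hat P_N},\mu_P)\le2W_1(\hat\mu_N,\mu_P)$. The right side has mean $O(N^{-c})$, because noiseless records lie in a bounded subset of $\mathbb R^{2+2p}$ and the noise adds $O(N^{-a})$.

Let $Q\in\mathcal P_L$ and let $f$ be $1$-Lipschitz with $f(0)=0$. The function $(s,t)\mapsto\int f\,d(P_{s,t}-Q_{s,t})$ is $C$-Lipschitz. Test $\mu_P-\mu_Q$ against $f$ times a tent function of radius $b$ in $(s,t)$. The tent has design mass at least $cb^2$, so
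$$\epsilon_2(P,Q)\le C\big(b+b^{-3}W_1(\mu_P,\mu_Q)\big).$$
Hence $\mathbb E\,\epsilon_2(P,\hat P_N)=O(N^{-c})$.

If $P$ is pair-determined, compactness of $\mathcal P_L$ shows that $\epsilon_2(P,Q)\to0$ forces $W_1(P,Q)\to0$. This gives consistency. Under NRA, Theorem 2 and Markov's inequality give the rate.

Finally, the absolute error of a $\kappa$-Lipschitz forecast is a $(\kappa+1)$-Lipschitz function of the path. Its means under $P$ and $\hat P_N$ differ by at most $(\kappa+1)W_1(\hat P_N,P)$. Applying this to the chosen forecast and to any rival proves the last claim. ∎

### A.7 Proof of Theorem 3 (Threshold for polynomial rates)

**Step 1 (An annihilating operator).** Assume $m(p+1)<k$. Let $\tilde F$ be a polynomial of degree at most $n$ in $(t,u)$, and put $e_n=\|F-\tilde F\|_\infty$. Consider real differential operators
$$\mathcal D=\sum_{|\alpha|\le D,\ |\beta|\le nD}c_{\alpha\beta}\,u^\beta\partial_u^\alpha .$$
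They form a space of dimension at least $D^k(nD)^k/(k!)^2$.

Applying $\mathcal D$ to $\exp\sum_{j\le m}\xi_j\cdot\tilde F(t_j,u)$ multiplies it by a polynomial. This polynomial has degree at most $2nD$ in $u$, at most $D$ in $\xi\in\mathbb R^{mp}$, and at most $nD$ in $(t_1,\dots,t_m)$. It therefore has at most $C(nD)^kD^{mp}(nD)^m$ coefficients, each linear in $(c_{\alpha\beta})$.

Since $k-m(p+1)\ge1$, taking $D=C'n^m$ with $C'$ large leaves more unknowns than equations. So some $\mathcal D\ne0$ annihilates all these exponentials, for all times and all complex $\xi$.

**Step 2 (An invisible perturbation).** Put $\varphi=\prod_i(1-u_i^2)^D$. The operator $f\mapsto\mathcal D^*(\varphi f)$ is nonzero and has order at most $D$, so it cannot annihilate every monomial of degree at most $D$. Let $\nu$ be a nonzero image of such a monomial, scaled so that $\|\nu\|_\infty=1$ on the cube. It is a polynomial of degree at most $M=Cn^{m+1}$.

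Integration by parts has no boundary terms, and gives
$$\int e^{i\sum_j\xi_j\cdot\tilde F(t_j,u)}\,\nu(u)\,du=0\qquad\text{for all }\xi_j,t_j.$$
In particular $\int\nu=0$. Markov's inequality for polynomials gives $\|\partial^\alpha\nu\|_\infty\le M^{2|\alpha|}$. Hence, for a small constant $c$,
$$\pi_\pm=2^{-k}\pm cM^{-2r}\nu$$
lie in $\Pi_r$. They have identical $m$-snapshot laws under $\tilde F$. Taking $\tilde F=F$ proves the polynomial case.

**Step 3 (Two-point bound).** The gradient bound gives $\int\nu^2\ge cM^{-2k}$. Regard $\nu$ as a function of the path $F(\cdot,u)$. It is $CM^2$-Lipschitz and extends to all paths with the same constant. The path laws $P_\pm$ under $F$ therefore satisfy
$$W_1(P_+,P_-)\ge cM^{-2r-2k-2}\ge cn^{-C}.$$
For any visit times, replacing $F$ by $\tilde F$ changes the law of the noisy data set by at most $CN^{1+a}e_n$ in total variation. If $N^{1+a}e_n\to0$, Le Cam's two-point lemma gives $\mathcal R_N\ge cn^{-C}$.

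For smooth $F$, the best error $e_n$ decays faster than every power of $n$, so we may take $n=\lceil N^\epsilon\rceil$ for any $\epsilon>0$. For analytic $F$ it decays exponentially, so we may take $n=\lceil C\log N\rceil$. This proves (i).

**Step 4 (Attaining the threshold).** Let $k\le m(p+1)$. Pad $u$ with zeros and split it into $m$ blocks $(u_{j0},\dots,u_{jp})$. Choose disjoint closed intervals $I_1,\dots,I_m$. On $I_j$, set
$$F(t,u)=\big(u_{j0}\cos\vartheta+u_{j1}\sin\vartheta,\ u_{j2},\dots,u_{jp}\big),$$
where the angle $\vartheta$ runs linearly through a half-turn. Extend $F$ smoothly in $t$, keeping it linear in $u$.

Every linear form $\xi\cdot u$ equals $\sum_j\eta_j\cdot F(t_j,u)$ for some $t_j\in I_j$ and $|\eta|=|\xi|$. Assign about $\sqrt N$ units to each point of a grid of mesh $O(N^{-1/(2m)})$ in $\prod_jI_j$. Averaging over the units at the nearest grid point estimates the characteristic function $\hat\pi(\xi)$ with mean error at most
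$$C\big(N^{-1/4}+|\xi|N^{-1/(2m)}+|\xi|N^{-a}\big).$$
Smoothing test functions as in Appendix A.5 gives
$$W_1(\pi,\pi')\le\frac CR+C\int_{|\xi|\le R}|\hat\pi-\hat\pi'|\,d\xi$$
for laws on the cube. Choose the law whose characteristic function is closest to the estimate in $L^1(|\xi|\le R)$, with $R$ a small power of $N$. Its risk is polynomially small. The map $u\mapsto F(\cdot,u)$ is linear and injective, so $F$ is admissible and the same rate holds for the path law. This proves (ii). ∎
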